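# A spectral gap beyond all orders in the double-scaled Wishart-Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circular Wishart-Sachdev-Ye-Kitaev (WSYK) Hamiltonian $\sum_{\mu=1}^M L_\mu^\dagger L_\mu$ is built from $M$ independent non-Hermitian SYK charges. We ask whether additional charges lift its hard edge, and by how much. All results concern the limiting spectral density in the double scaling limit, with crossing parameter $-1<Q<1$. For $M=1$, the fraction of levels below a small energy $E$ is of order $\sqrt E$. For every $M\ge2$ and every $Q$, the density has a gap above zero. Our main result is that, at fixed $M$, this gap vanishes faster than every power of $1-Q$ as $Q\to1$. The proof constructs states annihilated by all the charges to any prescribed order. We also locate both edges at $M\pm2\sqrt{M/(1-Q^4)}$, with error at most $3/(1-|Q|)$.

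## I. Introduction

The Sachdev-Ye-Kitaev (SYK) model [1] describes $N$ Majorana fermions with random $\hat q$-body interactions. When $\hat q\propto\sqrt N$, its moments are sums over chord diagrams with a weight $Q$ per crossing, and its density is the $Q$-Hermite weight [2]. Several independent SYK Hamiltonians converge jointly to $Q$-Gaussian operators [3]. The spectrum of a polynomial in these operators is much harder to find, because the chord sums generally have no known closed form.

Sá and García-García [4] met this difficulty in the WSYK model. For one charge they obtained an approximate $Q$-Laguerre density with a hard edge. For $M>1$ they proposed an ansatz (Appendix D of Ref. [4]) whose edges, in the double scaling limit, are

$$E_\pm^{\rm ans}=\frac{\big(\sqrt{M/[M]_{\tilde Q}}\pm1\big)^2}{1-\tilde Q},\qquad \tilde Q\,[M]_{\tilde Q}=Q^3,\qquad [n]_x=\frac{1-x^n}{1-x}.\tag{1}$$

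At $Q=0$ this is the Marchenko-Pastur result. At $Q=1$, however, the density is $E^{M-1}e^{-E}/(M-1)!$ [4], which reaches zero. Low-order moments cannot tell whether the gap disappears at some intermediate $Q$, or how fast it closes. The lower edge has a direct meaning: it measures how nearly a single state can be annihilated by all the charges.

In this paper, we show that there is no intermediate transition. One charge gives a hard edge (Sec. III) and two charges give a gap (Sec. IV), for every $|Q|<1$. Yet at fixed $M$ the gap is invisible to all orders in $1-Q$ (Sec. V). By comparison, Eq. (1) has a positive limit as $Q\to1$, about $0.033$ for $M=2$. The edges for many charges are found in Sec. VI.

Finally, we comment on related work. The limiting charges are the $Q$-circular operators of Mingo and Nica [5], whose norms were studied in Ref. [6]. Miyagawa and Speicher [7] constructed a dual system for $Q$-Gaussians. Their results exclude zero modes and give Hölder continuity of the integrated density, but they do not locate the spectrum. We use their dual system, and the idea of placing it between kernel projections [8]. The commutator inequality of Ref. [9] yields a gap for Hermitian charges, since a Hermitian charge that is small on one side of a projection is small on both. That argument does not apply here.

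The construction in Sec. V is modeled on quasimodes of non-self-adjoint differential operators under Hörmander's bracket condition [10]. It is also reminiscent of Kohn's loss of derivatives for complex vector fields [11]. The new difficulty is that the charges generate a free Lie algebra, whose relations do not close at any finite order.

## II. The WSYK model in the double scaling limit

The charges are $L_\mu=\sum_I J_{\mu,I}\Gamma_I$. Here $\Gamma_I$ runs over products of $\hat q$ distinct Majoranas, and the $J_{\mu,I}$ are independent circular complex Gaussians of variance $\binom N{\hat q}^{-1}$. Let $N\to\infty$ with $2\hat q^2/N\to\lambda>0$ and $\hat q$ of fixed parity, and put $Q=(-1)^{\hat q}e^{-\lambda}$.

The limit is described on the $Q$-Fock space $\mathcal F=\bigoplus_n\mathcal F_n$ [12]. The space $\mathcal F_n$ has a basis $e_w$ indexed by words of length $n$ in $2M$ letters, with the positive definite scalar product

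$$\langle e_w,e_{w'}\rangle=\sum_{\sigma\in\mathcal S_n:\ \sigma w=w'}Q^{{\rm inv}(\sigma)}.$$

We write $\Omega$ for the vacuum, $P_n$ for the projection on $\mathcal F_n$, and $\hat n=\sum nP_n$. The creation operators $a_i^\dagger e_w=e_{iw}$ satisfy

$$a_ia_j^\dagger-Qa_j^\dagger a_i=\delta_{ij},\qquad \sum_i a_i^\dagger a_i\le\frac1{1-|Q|}.\tag{2}$$

The state $\tau=\langle\Omega,\cdot\,\Omega\rangle$ is a faithful trace on the von Neumann algebra of the $s_i=a_i+a_i^\dagger$. Its moments are $\tau(s_{i_1}\cdots s_{i_n})=\sum_\pi Q^{{\rm cross}(\pi)}$, summed over pairings of equal letters.

By Ref. [3], the averaged joint moments of the $L_\mu,L_\mu^\dagger$ converge to those of $c_\mu,c_\mu^\dagger$, where $c_\mu=(s_{2\mu-1}+\mathrm is_{2\mu})/\sqrt2$. The averaged WSYK density therefore converges weakly to the spectral measure $\varrho$, in the state $\tau$, of

$$W=\sum_{\mu=1}^Mc_\mu^\dagger c_\mu .$$

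The support of $\varrho$ is the spectrum of $W$. We call its endpoints $E_-$ and $E_+$.

We need three tools. The first is Bożejko's Haagerup inequality [13]. Every vector in $\mathcal F_n$ equals $x\Omega$ for a unique polynomial $x$ in the $s_i$, and

$$\|x\|\le K_Q\,(n+1)\,\|x\Omega\|.\tag{3}$$

The second is the family of bounded right annihilators $r_i$, the adjoints of $e_w\mapsto e_{wi}$. They obey

$$[r_i,a_j]=0,\qquad [r_i,a_j^\dagger]=\delta_{ij}Q^{\hat n}.\tag{4}$$

The third is the dual system of Ref. [7], reviewed in Appendix A.

**Lemma 1.** There are operators $D_i=\sum_{m\ge0}D_i^{(m)}$ with $[D_i,s_j]=\delta_{ij}P_0$. Each $D_i^{(m)}$ lowers the degree by $2m+1$ and has norm at most $K^{m+1}|Q|^{m(m+1)/2}$, where $K=K(Q,M)$.

In Secs. III and IV, constants may depend on $Q$ and $M$.

## III. Hard edge of the model with $M=1$

**Theorem 1.** Let $M=1$ and $|Q|<1$. There is a constant $K$ such that $K^{-1}\sqrt E\le\varrho([0,E])\le K\sqrt E$ for $0<E\le1$.

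*Proof.* Write $c=c_1$ and $D=(D_1-\mathrm iD_2)/\sqrt2$, so that $[D,c]=P_0$. Let $p$ and $\tilde p$ be the spectral projections of $c^\dagger c$ and $cc^\dagger$ on $[0,E]$. They have the same trace, so for all $E>0$,

$$\varrho([0,E])=\|\tilde pP_0p\|=\|\tilde pDcp-\tilde pcDp\|\le2\|D\|\sqrt E.\tag{5}$$

For the lower bound, put $R=(c^\dagger c+\eta^2)^{-1}$, $\tilde R=(cc^\dagger+\eta^2)^{-1}$ and $\Sigma=\eta\tau(R)=\eta\tau(\tilde R)$. The operator $r=(r_1-\mathrm ir_2)/\sqrt2$ satisfies $[r,c]=Q^{\hat n}$ and $[r,c^\dagger]=0$. Hence $[r,cR]=\eta^2\tilde RQ^{\hat n}R$. Since $r\Omega=0$ and $r^\dagger\Omega=c\Omega$, the vacuum expectation gives the sum rule

$$1-\eta\Sigma=\eta^2\langle\tilde R\Omega,Q^{\hat n}R\Omega\rangle.\tag{6}$$

By duality, Eq. (3) implies $\|P_ny\Omega\|\le K_Q(n+1)\tau(y)$ for $y\ge0$. The right side of Eq. (6) is thus at most $K_Q^2\Sigma^2\sum_n(n+1)^2|Q|^n$. It follows that $\Sigma\ge\Sigma_0>0$ for all $\eta\le1$. On the other hand, Eq. (5) gives

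$$\Sigma=\int_0^\infty\frac{\eta\,\varrho([0,E'])}{(E'+\eta^2)^2}\,dE'\le\frac{\varrho([0,E])}\eta+\frac{4\|D\|\eta}{\sqrt E}.$$

Taking $\eta$ to be a small fixed multiple of $\sqrt E$ finishes the proof. ∎

In integrated form, the $1/\sqrt E$ divergence predicted in Ref. [4] is therefore correct.

## IV. Spectral gap of the model with $M>1$

**Theorem 2.** If $M\ge2$ and $|Q|<1$, then $E_->0$.

*Proof.* Let $C:\mathcal F\to\mathcal F^M$ be the column with entries $c_\mu$, so that $W=C^\dagger C$. It suffices to show that $C^\dagger$ is onto.

*The vacuum lies in the range.* Let $\Omega_\mu\in\mathcal F^M$ be the vacuum in slot $\mu$. By traciality, for bounded Borel $F$,

$$\sum_\mu\langle\Omega_\mu,F(CC^\dagger)\Omega_\mu\rangle=(M-1)F(0)+\int F\,d\varrho.\tag{7}$$

Since $M\ge2$, some $\Omega_\mu$ has a nonzero projection $y$ on $\ker C^\dagger$. Let $D=(D_{2\mu-1}-\mathrm iD_{2\mu})/\sqrt2$ act on each slot. For $\phi\in\mathcal F$,

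$$DC\phi=CD\phi+\langle\Omega,\phi\rangle\,\Omega_\mu .$$

Pairing with $y$ shows that $\zeta=D^\dagger y/\|y\|^2$ solves $C^\dagger\zeta=\Omega$. As $C(W+t)^{-1}C^\dagger\le1$ for $t>0$, we obtain $\int E^{-1}d\varrho\le\|\zeta\|^2$.

*The solution decays with the degree.* Write $E=\|W\|\sin^2\vartheta$ and set

$$p_n(E)=\frac{\sin(2n+1)\vartheta}{(2n+1)\sin\vartheta}.$$

This is a polynomial of degree $n$ with $p_n(0)=1$ and $p_n(E)^2\le\|W\|/(n^2E)$. By Eq. (7),

$$\|y-p_n(CC^\dagger)\Omega_\mu\|^2\le\int_{E>0}p_n^2\,d\varrho=O(n^{-2}).$$

The approximating vector has degree at most $2n$, so $\|P_{>n}y\|=O(1/n)$. Lemma 1 then gives

$$\|P_{>n}\zeta\|\le\|y\|^{-2}\sum_m\|D^{(m)}\|\,\|P_{>n-2m-1}\,y\|=O(1/n).$$

By averaging over dyadic ranges, there are arbitrarily large $n$ with $\|P_n\zeta\|^2+\|P_{n+1}\zeta\|^2=O(n^{-3})$.

*Truncation.* For such $n$, write $P_{\le n}\zeta=(x_\nu\Omega)_\nu$ with polynomials $x_\nu$. Then

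$$\Big(\sum_\nu c_\nu^\dagger x_\nu-1\Big)\Omega=P_{n+1}C^\dagger P_n\zeta-P_nC^\dagger P_{n+1}\zeta .$$

This vector lies in two degrees and has norm $O(n^{-3/2})$. Equation (3) gives $\|\sum_\nu c_\nu^\dagger x_\nu-1\|=O(n^{-1/2})$. So $\sum_\nu c_\nu^\dagger x_\nu$ is invertible for some $n$, and $C^\dagger$ is onto. ∎

## V. Closing of the gap as $Q\to1$

**Theorem 3.** Fix $M$, a positive integer $A$, and $\delta>0$. For all $Q<1$ sufficiently close to $1$,

$$\varrho\big([0,(1-Q)^A]\big)\ge e^{-\delta/(1-Q)}.$$

In particular, for $M\ge2$ and such $Q$, we have $0<E_-\le(1-Q)^A$.

A state annihilated by the charges is also annihilated by all their nested commutators. We first find a background in which many of these commutators behave as independent bosonic annihilation operators. We then take their common vacuum and correct it order by order.

### 5.1 Background state

Put $\epsilon=\sqrt{1-Q}$. From here to the end of the section, and in Appendices B and C, $O(\cdot)$ refers to $\epsilon\to0$ with all other data fixed.

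Let $x_1,\dots,x_{2M}$ be Hermitian noncommuting indeterminates. Let $\mathfrak g$ be the complex Lie algebra they generate, and $\mathfrak g_{\le k}$ its part of degree at most $k$. For an expression $u$ in the $x_i$, let $Y_u$ be its value at $x_i=s_i/\epsilon$. A *path* is a product $g=e^{t_1x_{i_1}}\cdots e^{t_nx_{i_n}}$ with complex $t_j$. Its length is $|g|=\sum|t_j|$.

A path defines a unit vector, mean values and fluctuations:

$$\psi=\frac{Y_g\Omega}{\|Y_g\Omega\|},\qquad f_\epsilon(\ell)=\epsilon^2\langle\psi,Y_\ell\psi\rangle,\qquad Z_\ell=\epsilon Y_\ell-\frac{f_\epsilon(\ell)}\epsilon\qquad(\ell\in\mathfrak g).$$

We have $Z_\ell^\dagger=Z_{\ell^\dagger}$ and, exactly,

$$[Z_\ell,Z_{\ell'}]=\epsilon^2Y_{[\ell,\ell']}=f_\epsilon([\ell,\ell'])+\epsilon Z_{[\ell,\ell']}.\tag{8}$$

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** Let $f$ be a linear functional on $\mathfrak g_{\le k}$ that is real on Hermitian elements, and let $\delta'>0$. There are a fixed $\theta>0$ and $\epsilon$-dependent paths with $|g|\le\delta'$ such that:

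1. $f_\epsilon=\theta f$ on $\mathfrak g_{\le k}$, and $f_\epsilon(\ell)=O(1)$ for every $\ell\in\mathfrak g$.
2. All moments $\langle\psi,Z_{\ell_1}\cdots Z_{\ell_n}\psi\rangle$, with $\ell_j\in\mathfrak g$, are $O(1)$ and obey Wick's theorem up to $O(\epsilon)$.

**Lemma 3.** For every $\ell\in\mathfrak g$, $\|Y_\ell\|=O(\epsilon^{-2})$.

Let $\mathfrak h\subset\mathfrak g$ be the Lie algebra generated by the $z_\mu=(x_{2\mu-1}+\mathrm ix_{2\mu})/\sqrt2$. To choose $f$, represent $z_\mu$ and $z_\mu^\dagger$ by annihilation and creation operators on the $Q=0$ Fock space, and take the vacuum expectation. Then $f$ vanishes on $\mathfrak h$. Moreover,

$$f([h,h'^\dagger])=\langle h^\dagger\Omega,h'^\dagger\Omega\rangle$$

is a positive definite form on $\mathfrak h$, for which different degrees are orthogonal.

Apply Lemma 2 with $k=2^{A+1}$ and $\delta'=\delta/9$. Choose a homogeneous basis $h_\alpha$ of $\mathfrak h_{\le2^A}$ that is orthonormal for $\theta$ times this form, and write $Z_\alpha=Z_{h_\alpha}$. Equation (8) becomes

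$$[Z_\alpha,Z_\beta^\dagger]=\delta_{\alpha\beta}+\epsilon Z_{[h_\alpha,h_\beta^\dagger]},\qquad [Z_\alpha,Z_\beta]=\epsilon Z_{[h_\alpha,h_\beta]}.\tag{9}$$

Also $c_\mu=Z_{z_\mu}$, because $f(z_\mu)=0$.

### 5.2 Approximate common vacuum

For complex $t=(t_\alpha)$, define

$$m=\sum_\alpha(t_\alpha h_\alpha^\dagger-\bar t_\alpha h_\alpha),\qquad X=Z_m,\qquad U(t)=e^X.$$

The operator $U(t)$ is unitary. For a polynomial $p(t,\bar t)$ and a finite product $u$ of operators $Z_\ell$, set

$$\Psi[p,u]=\int p(t,\bar t)\,e^{-|t|^2/2}\,U(t)\,u\,\psi\ \prod_\alpha d^2t_\alpha .$$

By Lemma 2, these vectors have norm $O(1)$. Let $\mathcal V_0$ be their span, with coefficients that are bounded functions of $\epsilon$. Let $\mathcal V$ be the space of families of vectors having an asymptotic expansion in norm, $\phi\sim\sum_{j\ge0}\epsilon^j\phi_j$, with all $\phi_j\in\mathcal V_0$. Elements of $\mathcal V$ are $O(1)$, and $\mathcal V=\mathcal V_0+\epsilon\mathcal V$.

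We claim that every $Z_\ell$ preserves $\mathcal V$. For $j\ge1$,

$${\rm ad}_X^jZ_\ell=\epsilon^{j+1}Y_{{\rm ad}_m^j\ell}=\epsilon^{j-1}f_\epsilon({\rm ad}_m^j\ell)+\epsilon^jZ_{{\rm ad}_m^j\ell}.\tag{10}$$

By Lemma 3, this has operator norm $O(\epsilon^{j-1}|t|^j)$. Conjugation by a unitary preserves norms, so Taylor's formula and Duhamel's formula give

$$U^\dagger Z_\ell U=\sum_{j\le n}\frac{(-{\rm ad}_X)^jZ_\ell}{j!}+O(\epsilon^n|t|^{n+1}),\tag{11}$$

$$-U^\dagger\partial_{\bar t_\alpha}U=\sum_{j\le n}\frac{(-{\rm ad}_X)^jZ_\alpha}{(j+1)!}+O(\epsilon^n|t|^{n+1}),\tag{12}$$

in operator norm. Equations (10) and (11) show that $Z_\ell\mathcal V_0\subset\mathcal V$. Since $\|Z_\ell\|=O(1/\epsilon)$, we may apply $Z_\ell$ to an asymptotic series term by term. This proves the claim.

For $\ell=h_\alpha$, the terms of Eq. (11) without a factor $\epsilon$ are $Z_\alpha+t_\alpha$. Those of Eq. (12) are $Z_\alpha+t_\alpha/2$. Differentiating the Gaussian supplies the other $t_\alpha/2$, so integration by parts yields

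$$Z_\alpha\Psi[p,u]\equiv\Psi[\partial_{\bar t_\alpha}p,u]\pmod{\epsilon\mathcal V}.\tag{13}$$

In particular, $\psi_0=\Psi[1,1]$ satisfies $Z_\alpha\psi_0\in\epsilon\mathcal V$ for all $\alpha$.

This vector is not small. Any sequence $\epsilon\to0$ has a subsequence along which the second moments of the $Z_\alpha,Z_\alpha^\dagger$ converge. By Lemma 2 and the method of moments, $\langle\psi,U(t)\psi\rangle$ then tends to the characteristic function of a centered Gaussian, which is positive. Dominated convergence gives

$$\liminf_{\epsilon\to0}|\langle\psi,\psi_0\rangle|>0.\tag{14}$$

### 5.3 Corrections to arbitrary order

On the quotient $\mathcal V/\epsilon\mathcal V$, Eq. (9) reduces to the canonical commutation relations. By Eq. (13), every vector of the quotient is killed by a power of $Z_\alpha$. Hence

$$S_\alpha=\sum_{n\ge0}\frac{(-1)^n}{(n+1)!}(Z_\alpha^\dagger)^{n+1}Z_\alpha^n$$

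is well defined there. It satisfies $Z_\alpha S_\alpha=1$, and it commutes with $Z_\beta$ for $\beta\ne\alpha$.

This gives a Poincaré lemma in the quotient. Suppose $Z_\alpha u_\beta=Z_\beta u_\alpha$ for all $\alpha,\beta$ in some set of indices. Then there is a $v$ with $Z_\alpha v=u_\alpha$ for all of them. Indeed, if $v$ solves the equations with $\beta<\alpha$, then $u_\alpha-Z_\alpha v$ is killed by those $Z_\beta$. Thus $v+S_\alpha(u_\alpha-Z_\alpha v)$ solves the equations with $\beta\le\alpha$.

We now construct $\psi_j\in\psi_0+\epsilon\mathcal V$, for $0\le j\le A$, such that

$$Z_h\psi_j\in\epsilon^{j+1}\mathcal V\qquad\text{for all }h\in\mathfrak h_{\le2^{A-j}}.\tag{15}$$

The case $j=0$ has been proved. Given $\psi_j$, write $Z_\alpha\psi_j=\epsilon^{j+1}u_\alpha$ for $\deg h_\alpha\le2^{A-j-1}$. For two such indices, $[h_\alpha,h_\beta]$ is still covered by Eq. (15). Therefore Eq. (9) gives

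$$Z_\alpha u_\beta-Z_\beta u_\alpha=\epsilon^{-j}Z_{[h_\alpha,h_\beta]}\psi_j\in\epsilon\mathcal V.$$

The Poincaré lemma provides $v\in\mathcal V$ with $Z_\alpha v\equiv u_\alpha$. Then $\psi_{j+1}=\psi_j-\epsilon^{j+1}v$ satisfies Eq. (15) at the next order.

At $j=A$ we have $\|c_\mu\psi_A\|=O(\epsilon^{A+1})$ for every $\mu$. Let $\Pi$ be the spectral projection of $W$ on $[0,\epsilon^{2A}]$. Then $\|(1-\Pi)\psi_A\|=O(\epsilon)$, and Eq. (14) shows that $\|\Pi\psi\|$ stays bounded away from zero. Equation (2) gives $\|Y_g^{\pm1}\|\le e^{2|g|/\epsilon^2}$, so traciality yields

$$\|\Pi\psi\|^2=\frac{\tau(\Pi\,Y_gY_g^\dagger)}{\tau(Y_g^\dagger Y_g)}\le\tau(\Pi)\,e^{8|g|/\epsilon^2}.$$

Since $|g|\le\delta/9$, Theorem 3 follows. ∎

## VI. Spectral edges for large $M$

**Theorem 4.** For all $M\ge1$ and $|Q|<1$,

$$\Big|E_\pm-M\mp2\sqrt{\frac M{1-Q^4}}\Big|\le\frac3{1-|Q|}.$$

*Proof.* Put $\Lambda=(1-|Q|)^{-1}$ and

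$$b_{\mu\pm}=\frac{a_{2\mu-1}\pm\mathrm ia_{2\mu}}{\sqrt2},\qquad n_\pm=\sum_\mu b_{\mu\pm}^\dagger b_{\mu\pm},\qquad T=\sum_\mu b_{\mu-}b_{\mu+}.$$

Then $c_\mu=b_{\mu-}^\dagger+b_{\mu+}$. Equation (2) gives $n_++n_-\le\Lambda$ and

$$W=M+T+T^\dagger+Qn_-+n_+,\qquad TT^\dagger-Q^4T^\dagger T=M+Qn_-+Q^3n_+ .$$

The second identity implies $\|T\|^2\le(M+\Lambda)/(1-Q^4)$.

Suppose $M>\Lambda$, and let $\phi_n=(T^\dagger)^n\Omega$ and $\beta_n=\|\phi_n\|^2/\|\phi_{n-1}\|^2$. The Cauchy-Schwarz inequality gives $\|T\phi_n\|^2\ge\beta_n\|\phi_n\|^2$, hence $\beta_{n+1}\ge M-\Lambda+Q^4\beta_n$. Compressed to the span of the $\phi_n$, the operator $T+T^\dagger$ is a Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_n}$. So both spectral edges of $T+T^\dagger$ have modulus at least $2\sqrt{(M-\Lambda)/(1-Q^4)}$. If $M\le\Lambda$, we use only that its vacuum expectation is zero.

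In either case these edges are within $2\sqrt{\Lambda/(1-Q^4)}\le2\Lambda$ of $\pm2\sqrt{M/(1-Q^4)}$. The remaining term $Qn_-+n_+$ has norm at most $\Lambda$. ∎

For fixed $Q\ge0$ and large $M$, Eq. (1) gives $M\pm2\sqrt{M(1+Q^3)}+O(1)$. The ansatz thus has the correct leading term, but $1+Q^3$ must be replaced by $(1-Q^4)^{-1}$ in the next one.

## VII. Outlook and conclusions

Several questions remain. We have no lower bound on $E_-$ that matches Theorem 3. The number of independent commutators grows exponentially with their degree, while Theorem 4 forbids annihilating many more than $(1-Q)^{-1}$ independent charges. This suggests that $\log(1/E_-)$ grows only as a power of $|\log(1-Q)|$, but that is a conjecture.

We have not determined the rate as $Q\to-1$, which corresponds to odd $\hat q$. The limit $N\to\infty$ was always taken first. Our results therefore do not cover fixed $\hat q$, nor do they exclude a vanishing fraction of outliers inside the gap at finite $N$.

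In conclusion, a second charge removes the hard edge of the double-scaled circular WSYK density for every $|Q|<1$. The gap is asymptotic to $M$ when $M(1-|Q|)\to\infty$. At fixed $M$, it is smaller than every power of $1-Q$ as $Q\to1$.

## Appendix A: Review of the dual system

We prove Lemma 1 by putting the formula of Ref. [7] in operator form. The deletion operators $\rho_ie_{wj}=\delta_{ij}e_w$, with $\rho_i\Omega=0$, are bounded for $|Q|<1$ (Lemma 2.2 of Ref. [7]). Set $\gamma_m=(-1)^mQ^{m(m+1)/2}$, $r_v=r_{v_1}\cdots r_{v_m}$ and

$$D_i^{(m)}=\gamma_m\sum_{|v|=m}r_v\,\rho_i\rho_{v_1}\cdots\rho_{v_m}.$$

Thus $D_i^{(m)}e_{uiv}=\gamma_mr_ve_u$ when $|v|=m$. The degree and norm statements are immediate.

Let $v\setminus t$ denote $v$ with its $t$th letter removed. The operator $a_j$ deletes a letter $j$ in position $t$ with weight $Q^{t-1}$. Together with Eq. (4), this gives, for $|v|=m\ge1$,

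$$[D_i^{(m)},a_j^\dagger]\,e_{uiv}=\gamma_m\sum_t\delta_{j,v_t}Q^{|u|-m+t}\,r_{v\setminus t}\,e_u,$$

$$[D_i^{(m-1)},a_j]\,e_{uiv}=\gamma_{m-1}\sum_t\delta_{j,v_t}Q^{|u|+t}\,r_{v\setminus t}\,e_u.$$

Terms with a negative exponent are absent, since then $r_{v\setminus t}e_u=0$. Both commutators vanish on words not of this form. They cancel because $\gamma_m=-Q^m\gamma_{m-1}$. The only remaining term is $[D_i^{(0)},a_j^\dagger]=\delta_{ij}P_0$. ∎

## Appendix B: Construction of the background state

We prove Lemma 2. The cumulant expansion below is a multivariable version of that of Ref. [14], which was applied to SYK partition functions in Ref. [15].

*Cumulants.* Write $Q^{{\rm cross}(\pi)}=\sum_G(-\epsilon^2)^{|G|}$, where $G$ runs over sets of crossings, viewed as graphs on the chords. For a word $w$ of length $2n>0$, define

$$\kappa(w)=\epsilon^{2-2n}\sum_\pi\ \sum_{G\text{ connected}}(-\epsilon^2)^{|G|}.$$

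Set $\kappa=0$ on the empty word and on odd words, and extend linearly. Decomposing $G$ into components gives

$$\tau(Y_w)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\epsilon^{-2}\kappa(w|_B),\tag{B1}$$

where $\mathcal P$ runs over set partitions of the positions in $w$.

For $\epsilon\le1$, Penrose's tree inequality [16] bounds the modulus of the sum over connected $G$ by $\epsilon^{2n-2}$ times the number of spanning trees. Therefore

$$|\kappa(w)|\le(2n-1)!!\,n^{n-2}\le2^{|w|}|w|!\,.$$

The coefficients of degree $n$ in a path have total modulus at most $|g|^n/n!$. So, for a fixed polynomial $u$, the series $\kappa(g^\dagger ug)$ converges absolutely for $|g|\le1/8$, with a bound independent of $\epsilon$ and $g$.

Let $\Delta$ be the coproduct with $\Delta x_i=x_i\otimes1+1\otimes x_i$. Equation (B1) says that $\tau\circ Y$ is the convolution exponential of $\epsilon^{-2}\kappa$. A product $H$ of exponentials of Lie elements satisfies $\Delta H=H\otimes H$. Hence $\tau(Y_H)=\exp[\epsilon^{-2}\kappa(H)]$ as formal series.

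Take $H=g^\dagger e^{y_1\ell_1}\cdots e^{y_n\ell_n}g$ and extract the coefficient of $y_1\cdots y_n$. For $|g|\le1/8$ the resulting series converge, and

$$\langle\psi,Y_{\ell_1}\cdots Y_{\ell_n}\psi\rangle=\sum_{\mathcal P}\prod_{B\in\mathcal P}\epsilon^{-2}\kappa(g^\dagger\ell_Bg),\tag{B2}$$

where $\ell_B$ is the ordered product over $B$. In particular, $f_\epsilon(\ell)=\kappa(g^\dagger\ell g)=O(1)$. For the centered operators $Z_\ell$, singletons drop out and each block contributes $O(\epsilon^{|B|-2})$. This proves all the assertions except $f_\epsilon=\theta f$.

*Nondegeneracy.* Let $|\cdot|$ denote the Euclidean norm of coefficients. We first show that

$$\|\phi\|\ge K_n^{-1}\epsilon^{n-1}|\phi|\qquad(\phi\in\mathcal F_n).\tag{B3}$$

It suffices to bound $\sum_\sigma Q^{{\rm inv}(\sigma)}\sigma$ from below in the regular representation of $\mathcal S_n$. There it is the Gram matrix of the vectors

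$$V_\sigma=\bigotimes_{i<j}\big(\sqrt{1-p},\ \chi_{ij}(\sigma)\sqrt p\big),\qquad p=\epsilon^2/2,$$

where $\chi_{ij}=\pm1$ records the relative order of $i$ and $j$ in the ordering $\sigma$.

Form a second tensor product. For the $n-1$ pairs adjacent in $\sigma$, use the factor $\frac12\big(1/\sqrt{1-p},\ \chi_{ij}(\sigma)/\sqrt p\big)$. For the other pairs, use $\big(1/\sqrt{1-p},\,0\big)$. Its scalar product with $V_{\sigma'}$ is $\delta_{\sigma\sigma'}$, and its norm is $O(\epsilon^{1-n})$. This proves Eq. (B3).

Now let $\ell\in\mathfrak g_{\le k}$ have top homogeneous part $\ell^{(k)}$. Applying Eq. (B3) to $P_kY_\ell\Omega$ gives $|\ell^{(k)}|\le K\epsilon\|Y_\ell\Omega\|$. Traciality gives $\tau(Y_{\ell'})=0$ for all $\ell'\in\mathfrak g$, so Eq. (B2) with $g=1$ yields $\epsilon\|Y_{\ell^{(k)}}\Omega\|\le K|\ell^{(k)}|$. Subtracting $\ell^{(k)}$ and descending in degree, we obtain

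$$|\ell|\le K\epsilon\|Y_\ell\Omega\|\qquad(\ell\in\mathfrak g_{\le k}),\tag{B4}$$

with $K$ independent of $\epsilon$.

*Choice of the path.* Take a Hermitian basis $\ell_j$ of $\mathfrak g_{\le k}$ in which $\ell_j$ is $\mathrm i^{n_j-1}$ times a nested commutator of $n_j$ generators. The corresponding nested group commutator of the $e^{bx_i}$ is a path of length $O(|b|)$, with expansion

$$g_j(b)=1+\mathrm i^{1-n_j}b^{n_j}\ell_j+O(b^{n_j+1}).$$

For a real vector $v$, choose $b_j$ continuously in $v_j$ so that $\mathrm i^{1-n_j}b_j^{n_j}=v_j$. Put $g=\prod_jg_j(b_j)$.

The function $\kappa(g^\dagger\ell_ig)$ is a power series in the $b_j,\bar b_j$. It converges absolutely on a fixed polydisc, uniformly in $\epsilon$, and has no constant term. Consequently,

$$f_\epsilon(\ell_i)=(G_\epsilon v)_i+R_{\epsilon,i}(v),\qquad (G_\epsilon)_{ij}=\kappa(\ell_i\ell_j+\ell_j\ell_i),\qquad |R_\epsilon(v)|\le K|v|^{1+1/k}.$$

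For $\ell=\sum v_j\ell_j$ we have $v\cdot G_\epsilon v=2\epsilon^2\|Y_\ell\Omega\|^2$. By Eq. (B4), $G_\epsilon^{-1}$ is uniformly bounded.

For a sufficiently small fixed $\theta$, the continuous map $v\mapsto G_\epsilon^{-1}(\theta f-R_\epsilon(v))$ therefore preserves a ball of radius proportional to $\theta$, on which $|g|\le\min(\delta',1/8)$. Brouwer's theorem gives a fixed point, and there $f_\epsilon=\theta f$. ∎

## Appendix C: Norms of nested commutators

We prove Lemma 3, using a rescaled bracket familiar from semiclassical limits of quantum groups [17]. Put

$$\xi_i=\epsilon a_i^\dagger,\qquad \{x,y\}=\epsilon^{-2}[x,y].$$

Let $\mathcal U=\bigoplus_n\mathcal U_n$ be the graded unital $\mathbb C[Q]$-algebra generated by the $\xi_i$ and their nested brackets. By the Leibniz and Jacobi identities, it is closed under the bracket. Let $\mathcal B$ be the span of $\mathcal U\,\mathcal U^\dagger$.

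For $x$ of degree $n$, define $\partial_ix$ by $\xi_i^\dagger x=Q^nx\xi_i^\dagger+\epsilon^2\partial_ix$. Then $\partial_i\xi_j=\delta_{ij}$. For $y$ of degree $m$,

$$\partial_i(xy)=(\partial_ix)y+Q^nx\,\partial_iy,$$

$$\partial_i\{x,y\}=\{\partial_ix,y\}+\{x,\partial_iy\}-[n]_Q\,x\,\partial_iy+[m]_Q\,y\,\partial_ix .$$

Hence $\partial_i\mathcal U\subset\mathcal U$. Since $\{\xi_i^\dagger,x\}=\partial_ix-[n]_Q\,x\xi_i^\dagger$, the derivation $\{\xi_i^\dagger,\cdot\}$ preserves $\mathcal B$. Taking adjoints, so does $\{\xi_i,\cdot\}$. By the Jacobi identity, so does $\{x,\cdot\}$ for every nested bracket $x$ of the $\xi_i$.

We show by induction on the degree that every element of $\mathcal U$ has norm $O(1)$. It suffices to treat a nested bracket $x$ of degree $n\ge1$. By the previous paragraph,

$$u=\epsilon^{-2}\big(x^\dagger x-Q^{n^2}xx^\dagger\big)=[n^2]_Q\,xx^\dagger-\{x,x^\dagger\}$$

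belongs to $\mathcal B$.

When $x^\dagger x$ is normally ordered with Eq. (2), the term without contractions is $Q^{n^2}xx^\dagger$. So $u$ contains only terms with $j<n$ creators and $j$ annihilators. Normally ordered monomials are linearly independent, as one sees by applying them to $\mathcal F_0,\mathcal F_1,\dots$ in turn. Thus $u$ lies in the span of the $\mathcal U_j\mathcal U_j^\dagger$ with $j<n$, and $\|u\|=O(1)$ by induction. Taking norms gives

$$(1-Q^{n^2})\|x\|^2\le\epsilon^2\|u\|,$$

so $\|x\|^2\le\|u\|=O(1)$.

It follows that every element of $\mathcal B$ has norm $O(1)$. Finally,

$$\epsilon^2Y_{x_i}=\xi_i+\xi_i^\dagger,\qquad \epsilon^2Y_{[x_i,\ell]}=\{\xi_i+\xi_i^\dagger,\ \epsilon^2Y_\ell\}.$$

Therefore $\epsilon^2Y_\ell\in\mathcal B$ for every $\ell\in\mathfrak g$. ∎
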